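# Sharp minimax recovery thresholds for stock co-jump networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Li, Liu and Zheng (2024) show that the communities of $N$ stocks in their co-jump model can be recovered exactly when the observation horizon $T$ satisfies $T/\log N\to\infty$. The model specifies only individual and pairwise jump rates. We leave the higher-order dependence arbitrary and assume a fixed community intensity matrix with distinct rows, comparable community sizes, and jump rates bounded away from zero and infinity. We prove that the minimax threshold for exact recovery is $T=\log N/\min(C,S)$. Here $C$ is a Chernoff exponent and $S$ is a Stein exponent, both computed from the limiting intensity of community-level jump activity and the lower bound on the jump rates. A polynomial-time algorithm, given this bound and the number of communities, attains the threshold. If $S<C$, there is a range of horizons in which the worst-case number of errors is bounded but cannot be made zero. An example shows that SCORE-DMP does not attain the threshold.

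*JEL classification:* C14, C38, C58

*Keywords:* Co-jumps; Community detection; Exact recovery; Dependent edges; Minimax threshold

## 1. Introduction

### 1.1. Co-jump networks

Stocks often jump together, and the pattern of simultaneous jumps reveals groups of related firms. Ding et al. (2024) describe this pattern by the Degree-Corrected Block Model with Dependent Multivariate Poisson edges (DCBM-DMP). Latent events arrive at Poisson times, and each event makes a random set of stocks jump. One event can add to a positive fraction of all edges, so the edges are strongly dependent.

Their algorithm, SCORE-DMP, builds on Jin (2015). Their main result, Theorem 2.2, gives exact recovery with probability $1-o(N^{-q})$ for every $q>0$. It assumes bounded rates, comparable community sizes, a fixed nonsingular intensity matrix, an eigenvalue gap, and $\log N=o(T)$. It does not say how long the horizon has to be, or how many errors are unavoidable when the horizon is shorter.

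### 1.2. Limits of community detection

Sharp answers are available for independent edges. Abbe et al. (2016), Mossel et al. (2016) and Abbe and Sandon (2015) find the exact recovery threshold of the stochastic block model. Gao et al. (2018) derive minimax error exponents under degree correction. Arts (2026) gives an explicit sufficient constant for degree-corrected Poisson edges and conjectures that it is sharp.

The stock-by-event jump matrix can also be viewed as a bipartite network. Zhou and Amini (2020) show that Chernoff information governs bipartite clustering, and Lyu and Gu (2025) obtain optimal rates for latent class models. Lyu et al. (2024) and Qing (2026) prove exact recovery with heterogeneous degrees. All four papers assume independent entries given the latent parameters, which DCBM-DMP does not.

Among studies that allow dependence, Yuan and Qu (2021) model correlated edges through a Bahadur representation. The setting closest to ours is that of Bunea et al. (2020), who cluster sub-Gaussian variables with a block covariance matrix. Their thresholds are determined up to constant factors.

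### 1.3. Our contributions

We work with a fixed intensity matrix, bounded rates and comparable community sizes, as Ding et al. (2024) do. We replace nonsingularity by distinctness of the rows, and we drop both the eigenvalue gap and the condition $\log N=o(T)$.

First, we find the minimax exact recovery threshold, $\log N/\min(C,S)$, and the minimax exponent $C$ of the number of errors (Theorems 2.1 and 2.2). The worst case is taken over models with a given limiting activity measure, defined in Section 2. Our algorithm needs the number of communities and the lower bound on the jump rates, but not that measure. Theorem 2.3 gives a sufficient horizon in terms of the original parameters, with the best universal constant.

Second, we show that Chernoff information alone gives the wrong threshold. The pairwise rates force all but boundedly many stocks to respond almost proportionally to the activity of their community. The remaining stocks give rise to $S$, and $S/C$ can be arbitrarily small. This is related in spirit to Moitra et al. (2016), where an adversary moves the weak recovery threshold. Here the exceptional stocks obey the model exactly.

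Third, we give an example in which SCORE-DMP fails up to about four times the optimal horizon (Proposition 3.1).

Section 2 states the model, the algorithm and the theorems. Section 3 treats the example, Section 4 concludes, and Appendix A contains all proofs.

For $y\in\{0,1\}$ we write $p(y;r)$ for the Bernoulli$(r)$ mass function, and $\mathrm{kl}(f,r)$ is the Kullback–Leibler divergence of Bernoulli$(f)$ from Bernoulli$(r)$. For $0<t<1$, let $\rho_t(r,q)=\sum_y p(y;r)^{1-t}p(y;q)^t$. The Euclidean and spectral norms are $\|\cdot\|$, and the maximum norm is $|\cdot|_\infty$. The positive constants $c$ and $M$ may change from line to line.

## 2. Setting and main results

### 2.1. The co-jump model

Stock $i\in V=\{1,\dots,N\}$ has a label $g_i\in\{1,\dots,K\}$. Community $V^{(k)}$ has $n_k$ members. The number $L$ of latent events in $[0,T]$ is Poisson with mean $\lambda T$. The jump indicators $\mathbf x_h=(x_{i,h})_{i\le N}\in\{0,1\}^N$ are i.i.d. over events $h$ and independent of $L$.

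Let $\nu$ be $\lambda$ times the law of $\mathbf x_h$. DCBM-DMP requires
$$
\int x_i\,d\nu=\theta_i,\qquad \int x_ix_j\,d\nu=\theta_i\theta_jP_{g_ig_j}\quad(i\ne j),\tag{2.1}
$$
for a symmetric matrix $\mathbf P$, and places no other restriction on $\nu$. We observe the nonzero $\mathbf x_h$. The co-jump matrix is $\mathbf A=T^{-1}\sum_h\mathbf x_h\mathbf x_h^\top$. The loss $\mathrm{Hamm}(\widehat{\mathbf g})$ is the number of wrong labels, minimized over permutations of $\{1,\dots,K\}$.

The *activity* of community $k$ is $U_k(\mathbf x)=n_k^{-1}\sum_{i\in V^{(k)}}x_i$. Put $\mathbf U=(U_1,\dots,U_K)$ and $\mathbf U_h=\mathbf U(\mathbf x_h)$. The *activity measure* $\pi_N$ is the image of $\nu$ under $\mathbf U$. For $u\in[0,1]^K$, define
$$
\mathbf v(u)=(1,u_1,\dots,u_K)^\top,\qquad r^\delta_{k,\tau}(u)=\delta+(1-2\delta)\min(\tau u_k,1).
$$

### 2.2. Algorithm for community detection

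The inputs are $K$, a lower bound $a$ on the jump rates, and a tolerance $0<\delta<\min(a,1/4)$.

- **Step I.** Let $B_{ij}=A_{ij}/(A_{ii}A_{jj})$, with $0/0=0$. Draw a uniformly random set $V_0$ of $\min(N,\lceil T\rceil)$ stocks, and set
$$d(i,i')=\max_{j\in V_0\setminus\{i,i'\}}|B_{ij}-B_{i'j}|.$$
Choose $K$ centers in $V_0$ one at a time, each as far as possible from the nearest earlier center. Group every stock with its nearest center.

- **Step II.** Compute activities $\widehat{\mathbf U}_h$ from these groups, and let $\widehat\pi$ put mass $1/T$ at each of them. Set $\widehat{\boldsymbol\mu}_k=\int u_k\mathbf v\,d\widehat\pi\big/\int u_k\,d\widehat\pi$ and
$$
\widehat{\mathcal T}_k=\Big\{\tau\in\delta^2\mathbb Z:\ \int\tau u_k\,d\widehat\pi\ge a-\delta,\ \int(\tau u_k-1)_+\,d\widehat\pi\le\delta\Big\}.
$$

- **Step III.** Let $\widehat g^{\,\rm lik}_i$ be a label $k$ that maximizes
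$$\max_{\tau\in\widehat{\mathcal T}_k}\ \sum_h\log p\big(x_{i,h};r^\delta_{k,\tau}(\widehat{\mathbf U}_h)\big).$$

- **Step IV.** Say that stock $i$ *matches* $k$ if $A_{ii}\ge a-\delta$ and
$$\Big|T^{-1}\sum_hx_{i,h}\mathbf v(\widehat{\mathbf U}_h)-A_{ii}\widehat{\boldsymbol\mu}_k\Big|_\infty\le\delta .$$
If $i$ matches exactly one $k$, set $\widehat g_i=k$. Otherwise set $\widehat g_i=\widehat g^{\,\rm lik}_i$.

If a step is undefined, the labels are arbitrary. An unobserved event $\mathbf x_h=0$ adds the same constant to every log-likelihood and affects nothing else. The running time is polynomial in $N$, $T$, $L$ and $1/\delta$.

Step I combines the covariance differences of Bunea et al. (2020) with the farthest-point rule of Gonzalez (1985). Refining a preliminary clustering, as in Step III, follows Gao et al. (2018) and Zhou and Amini (2020). Step IV protects the stocks for which the working likelihood is wrong.

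### 2.3. Theoretical properties

We consider sequences of models along which $N\to\infty$ and $T\to\infty$, at any relative speed.

**Assumption 1.** $K\ge2$ and $\mathbf P$ are fixed, and the rows of $\mathbf P$ are distinct. For constants $a,b>0$, we have $a\le\theta_i\le\lambda\le b$ for all $i$.

**Assumption 2.** $\min_kn_k\ge\beta N$ for a constant $\beta\in(0,1/K)$.

**Assumption 3.** $\pi_N$ converges weakly to a measure $\pi$.

**Remark 2.1.** Assumptions 1 and 2 follow from the first two assumptions of Ding et al. (2024). By compactness, every subsequence has a further subsequence that satisfies Assumption 3. Its purpose is to define the threshold.

A *response* is a measurable function $f:[0,1]^K\to[0,1]$, defined up to $\pi$-null sets. It represents a stock's jump probability given the activities. For responses $f$ and $r$, let $D(f\|r)=\int\mathrm{kl}(f,r)\,d\pi$. Put
$$
m_k=\int u_k\,d\pi,\qquad \boldsymbol\mu_k=(1,m_1P_{k1},\dots,m_KP_{kK})^\top,\qquad \mathcal Z_k=\{\theta\boldsymbol\mu_k:a\le\theta\le b\},
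$$
$$
\mathcal T_k=\{\tau\ge a/m_k:\ \tau u_k\le1\ \ \pi\text{-a.e.}\},\qquad
\mathcal F_k=\Big\{f:\int f\mathbf v\,d\pi\in\mathcal Z_k\Big\}.
$$
The functions $\tau u_k$ with $\tau\in\mathcal T_k$ are the *proportional* responses of community $k$; note that $1\in\mathcal T_k$. The set $\mathcal F_k$ contains every response that produces the co-jump rates of community $k$. Define
$$
C=\min_{k\ne\ell}\ \inf_{\tau\in\mathcal T_k,\,\tau'\in\mathcal T_\ell}\ \sup_{0<t<1}\int-\log\rho_t(\tau u_k,\tau'u_\ell)\,d\pi,
$$
$$
S=\min_{k\ne\ell}\ \inf_{\tau\in\mathcal T_k,\,f\in\mathcal F_\ell}D(f\|\tau u_k).
$$
Both numbers are positive by Theorem 2.3, and they may be infinite.

**Theorem 2.1.** *Suppose Assumptions 1–3 hold and $0<\kappa<C$. There are $\delta_0,c,M>0$ such that, for all large $N$ and every $\delta\in[\min(N,T)^{-1/3},\delta_0]$,*
$$
\mathbb P\big(\mathrm{Hamm}(\widehat{\mathbf g}^{\,\rm lik})>Ne^{-\kappa T}+M\delta^{-8}\big)\le e^{-c\delta^2T}.\tag{2.2}
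$$
*If also $\kappa<S$, the constants can be chosen so that*
$$
\mathbb P\big(\mathrm{Hamm}(\widehat{\mathbf g})>Ne^{-\kappa T}\big)\le e^{-c\delta^2T}.\tag{2.3}
$$

In particular, the default choice $\delta=\min(N,T)^{-1/3}$ gives exact recovery with probability tending to one whenever $\liminf T/\log N>1/\min(C,S)$. The next theorem shows that neither exponent can be improved.

**Theorem 2.2.** *Let $(\mathbf P,\pi,a,b,\beta)$ arise from any sequence of models satisfying Assumptions 1–3. Let $\kappa>0$, and let $N,T\to\infty$ with $\kappa T\le\log N$. Consider any estimator $\widetilde{\mathbf g}$, which may depend on these parameters.*

*(i) If $\kappa>C$, some sequence of models satisfying Assumptions 1–3 with the same parameters has $\mathbb P(\mathrm{Hamm}(\widetilde{\mathbf g})\ge Ne^{-\kappa T})\to1$.*

*(ii) If $\kappa>S$, some such sequence has $\mathbb P(\mathrm{Hamm}(\widetilde{\mathbf g})\ge1)\to1$.*

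**Remark 2.2.** When $T/\log N\to\alpha\in(0,\infty)$, the two theorems give the following picture. The middle row uses (2.2) with a small fixed $\delta$, and it occurs only if $S<C$.

| Horizon | Minimax number of errors, with high probability |
|---|---|
| $\alpha<1/C$ | $N^{1-\alpha C+o(1)}$ |
| $1/C<\alpha<1/S$ | bounded, but at least one |
| $\alpha>1/\min(C,S)$ | zero |

**Remark 2.3.** The exponent $S$ has a simple interpretation. The model allows a stock in community $\ell$ to have any response $f\in\mathcal F_\ell$. Among order $N$ stocks with response $\tau u_k$, roughly $Ne^{-TD(f\|\tau u_k)}$ produce a record that resembles $f$ by chance. The exceptional stock cannot be identified while this number is large.

For a guarantee that does not involve $\pi$, let
$$
\Delta^2=\min_{k\ne\ell}\ \min_{\theta,\theta'\in[a,b]}\big(\theta^2P_{kk}-2\theta\theta'P_{k\ell}+\theta'^2P_{\ell\ell}\big).
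$$

**Theorem 2.3.** *Under Assumptions 1 and 2 alone, $\Delta^2>0$ and conclusion (2.3) holds for every $0<\kappa<\Delta^2/2$. If Assumption 3 also holds, then $C\ge\Delta^2/2$ and $S\ge2\Delta^2$. The infimum of $\min(C,S)/\Delta^2$ over all such models equals $1/2$.*

**Remark 2.4.** Thus $T\ge(2+\varepsilon)\Delta^{-2}\log N$ suffices for exact recovery, and no smaller universal constant does. With a small fixed $\delta$, the failure probability is at most $e^{-cT}$. If $\log N=o(T)$, this is $o(N^{-q})$ for every $q$. Hence $\widehat{\mathbf g}$ also has the guarantee of Ding et al. (2024, Theorem 2.2), under weaker assumptions.

## 3. An example and a comparison with SCORE-DMP

Take two communities of equal size and a small $s>0$. Let $\pi$ have

- unit masses at $(1,1)$, $(\frac12+s,\frac12-s)$ and $(\frac12-s,\frac12+s)$, which describe broad events;
- masses $s^{-3}$ at $(s^3,0)$ and $(0,s^3)$, which describe frequent small events within one community.

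Marks $\xi_h$ arrive as a Poisson process with intensity $T\pi$. Given the marks, the $x_{i,h}$ are independent Bernoulli$(\xi_{h,g_i})$ variables. This is a DCBM-DMP with $\theta_i=a=3$, $\lambda=b=3+2s^{-3}$ and limiting activity measure $\pi$. Its matrix $\mathbf P$ is positive and nonsingular.

**Proposition 3.1.** *(i) In this model $C\ge1$, while $S=(16+o(1))s^2$ as $s\to0$.*

*(ii) There is $\kappa_s=(4+o(1))s^2$ with the following property. Fix a small $s$ and $\kappa>\kappa_s$, and let $T\to\infty$ with $\kappa T\le\log N$. Then SCORE-DMP, run with $K=2$, misclassifies some stock with probability tending to one.*

Part (i) shows that the middle range in Remark 2.2 can be arbitrarily wide. By part (ii), for horizons between about $\log N/(16s^2)$ and $\log N/(4s^2)$, our algorithm recovers every label and SCORE-DMP does not.

## 4. Conclusion

For a fixed intensity matrix with distinct rows, bounded rates and comparable communities, the minimax horizon for exact recovery in DCBM-DMP is $\log N/\min(C,S)$. The Chernoff exponent controls the bulk of the stocks. The Stein exponent controls the few stocks whose response is not pinned down by pairwise rates. We have not treated the critical window, growing $K$ or vanishing separation. Our algorithm uses the jump records from which $\mathbf A$ is built, and we do not know whether $\mathbf A$ alone always attains the threshold.

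## Appendix A. Proofs

### A.1. Preliminaries

For a function $\phi$ on $\{0,1\}^N$, conditioning on $L$ gives
$$
\mathbb E\exp\sum_h\phi(\mathbf x_h)=\exp\Big\{T\int(e^\phi-1)\,d\nu\Big\}.\tag{A.1}
$$
The exponential Markov inequality then gives, for $0<\varepsilon\le1$,
$$
\mathbb P\Big(\Big|T^{-1}\sum_h\phi(\mathbf x_h)-\int\phi\,d\nu\Big|>\varepsilon\Big)\le2e^{-c\varepsilon^2T},\tag{A.2}
$$
where $c$ depends only on $b$ and a bound on $|\phi|$.

Define $m_{k,N}$ and $\boldsymbol\mu_{k,N}$ like $m_k$ and $\boldsymbol\mu_k$, with $\pi_N$ in place of $\pi$. Then $m_{k,N}\in[a,b]$ is the average of $\theta_i$ over $V^{(k)}$. Averaging (2.1), and then passing to the limit, gives
$$
\begin{gathered}
\int x_i\mathbf v(\mathbf U)\,d\nu=\theta_i\boldsymbol\mu_{g_i,N}+O(1/N),\\
\int u_k\mathbf v\,d\pi_N=m_{k,N}\boldsymbol\mu_{k,N}+O(1/N),\qquad
\int u_k\mathbf v\,d\pi=m_k\boldsymbol\mu_k .
\end{gathered}\tag{A.3}
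$$
We also use the identity
$$
-\log\rho_t(r,q)=\min_{f\in[0,1]}\{(1-t)\,\mathrm{kl}(f,r)+t\,\mathrm{kl}(f,q)\}.\tag{A.4}
$$
When $\rho_t>0$, the minimizer is $r^{1-t}q^t/\rho_t(r,q)$. Finally, by the Arzelà–Ascoli theorem, $\int\phi\,d\pi_N\to\int\phi\,d\pi$ uniformly over any uniformly bounded and uniformly Lipschitz family of functions $\phi$.

The first lemma is a Bessel inequality, which takes the place of independence. Put $\tau_i=\theta_i/m_{g_i,N}\le b/a$ and $e_i(\mathbf x)=x_i-\tau_iU_{g_i}(\mathbf x)$.

**Lemma A.1.** *For every function $\phi$ on $\{0,1\}^N$,*
$$\sum_i\Big(\int e_i\phi\,d\nu\Big)^2\le b(1+b/a)^2\int\phi^2\,d\nu .$$

*Proof.* Write $\mathbf e=(\mathrm{Id}-\mathbf H)\mathbf x$, where $H_{ij}=\tau_i1\{g_i=g_j\}/n_{g_i}$ and $\|\mathbf H\|\le b/a$. The matrix $\Omega_{ij}=\theta_i\theta_jP_{g_ig_j}$ satisfies $\mathbf H\boldsymbol\Omega=\boldsymbol\Omega$. By (2.1), $\int\mathbf x\mathbf x^\top d\nu-\boldsymbol\Omega$ is diagonal with entries at most $b$. Therefore
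$$\int\mathbf e\mathbf e^\top d\nu\preceq b(\mathrm{Id}-\mathbf H)(\mathrm{Id}-\mathbf H)^\top\preceq b(1+b/a)^2\,\mathrm{Id}.$$
For $\mathbf y=\int\mathbf e\phi\,d\nu$, apply the Cauchy–Schwarz inequality to $\|\mathbf y\|^2=\int(\mathbf y^\top\mathbf e)\phi\,d\nu$. ∎

**Lemma A.2.** *For large $N$, with probability at least $1-e^{-cT}$, the groups of Step I can be numbered so that $\max_h|\widehat{\mathbf U}_h-\mathbf U_h|_\infty\le e^{-cT}$.*

*Proof.* Let $\gamma=\min_{k\ne\ell}\max_j|P_{kj}-P_{\ell j}|>0$. Except with probability $e^{-cT}$, the set $V_0$ contains at least three members of each community. This is immediate if $V_0=V$, and otherwise follows from Hoeffding's inequality for sampling without replacement. Condition on such a $V_0$.

Call $i$ *accurate* if $|B_{ij}-P_{g_ig_j}|\le\gamma/5$ for all $j\in V_0\setminus\{i\}$. Applying (A.2) to $O(T)$ entries of $\mathbf A$ shows that each stock is inaccurate with probability at most $e^{-2c_1T}$, for some $c_1>0$. By a union bound and Markov's inequality, except with probability $e^{-cT}$, all of $V_0$ is accurate and at most $Ne^{-c_1T}$ stocks are inaccurate.

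For accurate $i$ and $i'$, we have $d(i,i')\le2\gamma/5$ if $g_i=g_{i'}$, and $d(i,i')\ge3\gamma/5$ otherwise. So the centers come from different communities, and all accurate stocks are grouped correctly. Each activity therefore changes by at most $e^{-c_1T}/\beta$. ∎

Next let $\tau_*=2(b+2)/a$, and for $0<\eta\le1/4$ and $\mathbf w\in\mathbb R^{K+1}$ put
$$
\mathcal T_k(\eta)=\Big\{\tau\in[0,\tau_*]:\tau m_k\ge a-\eta,\ \int(\tau u_k-1)_+\,d\pi\le\eta\Big\},
$$
$$
\psi_{k,\tau,\mathbf w}=\log\big(1-r^0_{k,\tau}+r^0_{k,\tau}e^{\mathbf w^\top\mathbf v}\big).
$$
The sets $\mathcal T_k(\eta)$ are compact and decrease to $\mathcal T_k$ as $\eta\downarrow0$.

**Lemma A.3.** *(a) Let $\kappa_1<C$. For all small $\eta$, all $k\ne\ell$, $\tau\in\mathcal T_k(\eta)$ and $\tau'\in\mathcal T_\ell(\eta)$, some $t\in(0,1)$ satisfies*
$$\int-\log\rho_t(r^\eta_{k,\tau},r^\eta_{\ell,\tau'})\,d\pi>\kappa_1 .$$
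*(b) Let $\kappa_1<S$. There is a finite set $\mathcal W\subset\mathbb R^{K+1}$ such that, for all small $\eta$, all $k\ne\ell$, $\tau\in\mathcal T_k(\eta)$ and $\mathbf z$ within distance $\eta$ of $\mathcal Z_\ell$, some $\mathbf w\in\mathcal W$ satisfies*
$$\mathbf w^\top\mathbf z-\int\psi_{k,\tau,\mathbf w}\,d\pi>\kappa_1 .\tag{A.5}$$

*Proof.* (a) Otherwise there are $k\neq\ell$ and sequences $\eta_j\to0$, $\tau^{(j)}\to\tau\in\mathcal T_k$ and $\tau'^{(j)}\to\tau'\in\mathcal T_\ell$ along which the integral is at most $\kappa_1$ for every $t$. The integrands are nonnegative, so Fatou's lemma gives $C\le\kappa_1$, a contradiction.

(b) Fix $\tau\in\mathcal T_k$ and let $F(\mathbf z)=\inf\{D(f\|\tau u_k):\int f\mathbf v\,d\pi=\mathbf z\}$. The sublevel sets of $D(\cdot\|\tau u_k)$ are convex and bounded in $L^2(\pi)$, and they are closed by Fatou's lemma. They are thus weakly compact, so $F$ is a proper, convex, lower semicontinuous function.

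Pointwise maximization over $f$ shows that the convex conjugate of $F$ is $\mathbf w\mapsto\int\psi_{k,\tau,\mathbf w}\,d\pi$. By the Fenchel–Moreau theorem, $F$ equals its biconjugate. Hence for $\mathbf z\in\mathcal Z_\ell$, the supremum over $\mathbf w$ of the left side of (A.5) is $F(\mathbf z)\ge S>\kappa_1$.

For each $\mathbf w$, (A.5) defines an open set of pairs $(\tau,\mathbf z)$. Finitely many of these sets cover the compact set $\mathcal T_k\times\mathcal Z_\ell$. The enlarged sets in the statement are compact and decrease to $\mathcal T_k\times\mathcal Z_\ell$, so they are also covered when $\eta$ is small. ∎

### A.2. Proof of Theorem 2.1

Choose $\kappa<\kappa_2<\kappa_1<C$, with $\kappa_1<S$ when proving (2.3). Fix $\eta$ and $\mathcal W$ from Lemma A.3; for (2.2), take $\mathcal W=\emptyset$. Below, $\delta_0\le\eta$ is sufficiently small, $N$ is large, and constants do not depend on $\delta$. Let $\mathcal G=[0,\tau_*]\cap\delta^2\mathbb Z$ and $\mathcal G_k=\mathcal G\cap\mathcal T_k(\eta)$.

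*Step 1: test functions.* For $\tau\in\mathcal G_k$, let $\mathcal H_{k,\tau}$ consist of two kinds of functions on $\{0,1\}\times[0,1]^K$. The first kind is
$$
G(y,u)=\frac{\{p(y;q)/p(y;r)\}^t}{\rho_t(r,q)},\qquad r=r^\delta_{k,\tau}(u),\quad q=r^\delta_{\ell,\tau'}(u),\tag{A.6}
$$
with one function for each $\ell\ne k$ and $\tau'\in\mathcal G_\ell$, and with $t$ from Lemma A.3(a). The second kind is
$$
G(y,u)=\exp\{y\,\mathbf w^\top\mathbf v(u)-\psi_{k,\tau,\mathbf w}(u)\},\qquad\mathbf w\in\mathcal W.\tag{A.7}
$$
Thus $|\mathcal H_{k,\tau}|\le M\delta^{-2}$. Every member satisfies
$$
0<G\le1/\delta,\qquad\sum_yp\big(y;r^0_{k,\tau}(u)\big)G(y,u)\le1+4\delta.\tag{A.8}
$$
For (A.6), this follows from $\sum_yp(y;r)G(y,u)=1$ and $p(y;r)=\delta+(1-2\delta)p(y;r^0_{k,\tau})$. For (A.7), the sum equals one and $G$ is bounded by a constant.

*Step 2: regular stocks.* Let $\Phi$ consist of all the differences $G(1,\cdot)-G(0,\cdot)$ and all the functions $\delta^{-1}1\{\tau u_k>1\}$ with $\tau\in\mathcal G$ and $k\le K$. It has at most $M\delta^{-4}$ members, each bounded by $1/\delta$.

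Call $i$ *regular* if $|\int e_i\,\phi(\mathbf U)\,d\nu|\le\delta$ for all $\phi\in\Phi$. This property is nonrandom. By Lemma A.1, each $\phi$ excludes at most $M\delta^{-4}$ stocks. Hence at most $M\delta^{-8}$ stocks are irregular.

Let $i\in V^{(k)}$ be regular, and let $\sigma_i$ be $\tau_i$ rounded down to $\mathcal G$. Since $\sigma_iU_k-1\le-e_i$,
$$
\int\sigma_iu_k\,d\pi_N\ge a-b\delta^2,\qquad
\int(\sigma_iu_k-1)_+\,d\pi_N\le-\int e_i1\{\sigma_iU_k>1\}\,d\nu\le\delta^2.\tag{A.9}
$$
It follows that $\sigma_i\in\mathcal G_k$ and that $r^0=r^0_{k,\sigma_i}$ satisfies $\int|\tau_iu_k-r^0|\,d\pi_N\le(b+1)\delta^2$.

For $G\in\mathcal H_{k,\sigma_i}$ and $\phi=G(1,\cdot)-G(0,\cdot)$, we have
$$
G(x_i,\mathbf U)=\sum_yp\big(y;r^0(\mathbf U)\big)G(y,\mathbf U)+e_i\,\phi(\mathbf U)+\{\tau_iU_k-r^0(\mathbf U)\}\phi(\mathbf U).
$$
By (A.8) and regularity, $\int\{G(x_i,\mathbf U)-1\}\,d\nu\le4b\delta+\delta+(b+1)\delta$. So (A.1) gives
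$$
\mathbb E\prod_hG(x_{i,h},\mathbf U_h)\le e^{(5b+2)\delta T}.
$$
Call a regular stock *deviant* if this product is at least $e^{\kappa_2T}$ for some $G\in\mathcal H_{g_i,\sigma_i}$. Two applications of Markov's inequality yield
$$
\mathbb P\big(\#\{\text{deviant stocks}\}>Ne^{-\kappa T}\big)\le M\delta^{-2}e^{-\{\kappa_2-\kappa-(5b+2)\delta\}T}\le e^{-cT}.\tag{A.10}
$$

*Step 3: a common event.* Fix a small constant $\varepsilon>0$. Let $\mathcal E$ be the event on which the conclusion of Lemma A.2 and the following two statements hold.

- (E1) The average $T^{-1}\sum_h\phi(\mathbf x_h)$ is within $\varepsilon\delta$ of $\int\phi\,d\nu$ for $\phi=1$, $U_k$, $U_kU_\ell$ and $(\tau U_k-1)_+$, for all $k,\ell$ and $\tau\in\mathcal G$. The same holds for $\phi=x_i$ and $x_iU_k$, for all irregular $i$.
- (E2) For all indices used in Step 1, the average $T^{-1}\sum_h\phi(\mathbf U_h)$ is within $(\kappa_1-\kappa_2)/2$ of $\int\phi\,d\pi$, for $\phi=\log\rho_t(r^\eta_{k,\tau},r^\eta_{\ell,\tau'})$ and $\phi=\psi_{k,\tau,\mathbf w}$.

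The functions in (E2) are bounded and Lipschitz uniformly in $\delta$, because $\eta$ and $\mathcal W$ are fixed. Hence (A.2) gives
$$
\mathbb P(\mathcal E^c)\le M\delta^{-8}e^{-c\delta^2T}.\tag{A.11}
$$

From now on we work on $\mathcal E$. Since $e^{-cT}+1/N=o(\delta)$, the averages in (E1) remain within $2\varepsilon\delta$ of their targets when $\widehat{\mathbf U}_h$ replaces $\mathbf U_h$. Any $\tau\in\widehat{\mathcal T}_k$ satisfies $0<\tau a/2\le\int\tau u_k\,d\widehat\pi\le L/T+\delta\le b+2$, so $\tau\in\mathcal G$. With (A.3) and (A.9), and for small $\varepsilon$, we obtain
$$
\widehat{\mathcal T}_k\subset\mathcal G_k,\qquad
\sigma_i\in\widehat{\mathcal T}_{g_i}\ \text{ for regular }i,\qquad
|\widehat{\boldsymbol\mu}_k-\boldsymbol\mu_{k,N}|_\infty\le M\varepsilon\delta,\tag{A.12}
$$
where $M$ does not depend on $\varepsilon$.

*Step 4: a regular stock with a wrong likelihood label is deviant.* Suppose $i\in V^{(k)}$ is regular and $\widehat g_i^{\,\rm lik}=\ell\ne k$. By (A.12), the log-likelihood at some $(\ell,\tau')$ with $\tau'\in\mathcal G_\ell$ is at least that at $(k,\sigma_i)$. Replacing $\widehat{\mathbf U}_h$ by $\mathbf U_h$ changes each of the two by at most $L\tau_*\delta^{-1}e^{-cT}\le1/2$.

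The function $\rho_t$ is concave, is at most one, and equals one at $(\frac12,\frac12)$. It therefore does not decrease when the superscript $\delta$ in its arguments is raised to $\eta$. For the corresponding $G$ in (A.6), Lemma A.3(a) and (E2) give
$$
\sum_h\log G(x_{i,h},\mathbf U_h)\ge-1-\sum_h\log\rho_t\big(r^\eta_{k,\sigma_i}(\mathbf U_h),r^\eta_{\ell,\tau'}(\mathbf U_h)\big)\ge-1+\frac{\kappa_1+\kappa_2}2T\ge\kappa_2T.
$$
So $\widehat{\mathbf g}^{\,\rm lik}$ errs only on deviant or irregular stocks. Since $\delta^{-8}\le T^{8/3}$ and $\delta^2T\ge T^{1/3}$, the bounds (A.10) and (A.11) prove (2.2).

*Step 5: a regular stock with a wrong match is deviant.* Suppose a regular $i\in V^{(k)}$ matches $\ell\ne k$. Then $a-\delta\le A_{ii}\le L/T\le b+\delta$. By (A.12), the vector $\mathbf z=T^{-1}\sum_hx_{i,h}\mathbf v(\mathbf U_h)$ is within $M\delta+o(1)\le\eta$ of $\mathcal Z_\ell$. Lemma A.3(b) and (E2) give a $G$ of the form (A.7) with $\sum_h\log G(x_{i,h},\mathbf U_h)\ge\kappa_2T$.

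*Step 6: irregular stocks receive the correct final label.* For irregular $i$, (E1), (A.3) and (A.12) give $A_{ii}\ge a-\delta$ and bound the discrepancy in Step IV at $k=g_i$ by $M\varepsilon\delta\le\delta$. So $i$ matches $g_i$. A second match $\ell$ would force $(a-\delta)|\widehat{\boldsymbol\mu}_{g_i}-\widehat{\boldsymbol\mu}_\ell|_\infty\le2\delta$. This is impossible for small $\delta_0$, because the vectors $\boldsymbol\mu_k$ are distinct.

By Steps 4–6, $\widehat{\mathbf g}$ errs only on deviant stocks. Now (A.10) and (A.11) prove (2.3). ∎

### A.3. Proof of Theorem 2.2

*Construction.* Let $\xi=(\xi_1,\dots,\xi_L)$ be a Poisson process with intensity $T\pi$. Give stock $i$ a label $g_i$ and a response $f_i\in\mathcal F_{g_i}$, and put $\theta_i=\int f_i\,d\pi$. Given $\xi$, let the $x_{i,h}$ be independent Bernoulli$(f_i(\xi_h))$ variables. By (A.3), the proportional responses of community $k$ belong to $\mathcal F_k$.

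Suppose at most one stock has a nonproportional response. In any pair $i\ne j$, one stock, say $j$, then has $f_j=\tau u_{g_j}$, and
$$
\int f_if_j\,d\pi=\tau\,\theta_im_{g_j}P_{g_ig_j}=\theta_i\theta_jP_{g_ig_j}.
$$
So (2.1) and Assumption 1 hold exactly.

Set aside $n=\lfloor N/T\rfloor$ *test stocks*. Divide the other stocks evenly among the communities, and give them responses $u_{g_i}$. Since $n=o(N)$, Assumption 2 holds and $\mathbf U_h-\xi_h\to0$ in probability. Hence Assumption 3 holds with limit $\pi$, whatever is assigned to the test stocks. Also $Ne^{-\kappa T}\ge1$, and
$$
ne^{-\kappa'T}/(Ne^{-\kappa T})\to\infty\quad\text{for every }\kappa'<\kappa.\tag{A.13}
$$

Let $Q_f$ be the conditional law, given $\xi$, of a row $\mathbf y\in\{0,1\}^L$ with response $f$. Suppose $D(f\|r)<\kappa'$. When $\mathbf y\sim Q_f$, the variable $\log\{Q_f(\mathbf y)/Q_r(\mathbf y)\}$ is, unconditionally, a compound Poisson sum with integrable terms and mean $TD(f\|r)$. The law of large numbers gives
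$$
Q_f\{\mathbf y:Q_f(\mathbf y)\le e^{\kappa'T}Q_r(\mathbf y)\}\to1\quad\text{in probability}.\tag{A.14}
$$
This is the change of measure behind the Chernoff–Stein lemma (Cover and Thomas, 2006, Chapter 11).

*Part (i).* Choose $k\ne\ell$, proportional responses $r=\tau u_k$ and $q=\tau'u_\ell$, and $\kappa'$ such that
$$\sup_t\int-\log\rho_t(r,q)\,d\pi<\kappa'<\kappa.$$
We claim that some response $f$ has both $D(f\|r)<\kappa'$ and $D(f\|q)<\kappa'$.

Let $\mathcal D\subset[0,\infty)^2$ be the convex set of pairs that dominate $(D(f\|r),D(f\|q))$ for some $f$. By (A.4), it is nonempty, and for $0<t<1$ the minimum of $(1-t)z_1+tz_2$ over $\mathcal D$ is $\int-\log\rho_t(r,q)\,d\pi$. If $\mathcal D$ missed $(-\infty,\kappa')^2$, a separating line would give $t_0\in[0,1]$ with $(1-t_0)z_1+t_0z_2\ge\kappa'$ on $\mathcal D$. At $t=(1-\varepsilon)t_0+\varepsilon/2$ the minimum would be at least $(1-\varepsilon)\kappa'$. Letting $\varepsilon\downarrow0$ contradicts the choice of $\kappa'$ and proves the claim.

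By the claim and (A.14), the overlap $\omega=\sum_{\mathbf y}\min\{Q_r(\mathbf y),Q_q(\mathbf y)\}$ is at least $e^{-\kappa'T}/2$ with probability tending to one.

Assign $(k,r)$ or $(\ell,q)$ to each test stock by an independent fair coin. Given $\xi$, its row can be generated as follows. With probability $\omega$, independently of the coin, the stock is *ambiguous* and its row is drawn from $\min(Q_r,Q_q)/\omega$. Otherwise the row is drawn from the normalized remainder of $Q_r$ or $Q_q$.

Given $\xi$, the data and the set of ambiguous stocks, the labels of those stocks are independent fair coins. So, for each fixed permutation of labels, the number of errors given $\xi$ stochastically dominates a Binomial$(n,\omega/2)$ variable. Chebyshev's inequality, a union bound over the $K!$ permutations and (A.13) show that
$$\mathrm{Hamm}(\widetilde{\mathbf g})\ge ne^{-\kappa'T}/8\ge Ne^{-\kappa T}$$
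with probability tending to one. For each $N$, some outcome of the coins attains at least this average probability.

*Part (ii).* Choose $k\ne\ell$, a proportional response $r=\tau u_k$, and $f\in\mathcal F_\ell$ with $D(f\|r)<\kappa'<\kappa$. Under $\mathbb P_0$, all test stocks receive $(k,r)$. Under $\mathbb P_i$, test stock $i$ receives $(\ell,f)$ instead.

Let $E_i$ be the event that $\widetilde{\mathbf g}$ returns the true partition of $\mathbb P_i$. These $n$ events are disjoint. By (A.14), $\mathbb P_i(E_i)\le e^{\kappa'T}\mathbb P_0(E_i)+o(1)$, uniformly in $i$. Therefore, by (A.13),
$$\min_i\mathbb P_i(E_i)\le e^{\kappa'T}/n+o(1)\to0 .\qquad∎$$

### A.4. Proof of Theorem 2.3

First suppose that Assumption 3 holds. By (A.3), the quadratic expression defining $\Delta^2$ equals $\int(\theta u_k/m_k-\theta'u_\ell/m_\ell)^2d\pi$. If it vanished, integrating the function inside the square would give $\theta=\theta'$. Then $u_k/m_k=u_\ell/m_\ell$ a.e., so $\boldsymbol\mu_k=\boldsymbol\mu_\ell$, contrary to Assumption 1. Hence $\Delta^2>0$.

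Pinsker's inequality, $\mathrm{kl}(f,r)\ge2(f-r)^2$, and (A.4) give $-\log\rho_{1/2}(r,q)\ge(r-q)^2/2$. Since $\tau m_k\in[a,b]$ for $\tau\in\mathcal T_k$, we get $C\ge\Delta^2/2$.

If $f\in\mathcal F_\ell$ and $\theta'=\int f\,d\pi$, then $f-\theta'u_\ell/m_\ell$ is orthogonal to $u_1,\dots,u_K$ in $L^2(\pi)$. Thus
$$
D(f\|\tau u_k)\ge2\int(f-\tau u_k)^2d\pi\ge2\int(\theta'u_\ell/m_\ell-\tau u_k)^2d\pi\ge2\Delta^2 .
$$

Now drop Assumption 3. Positivity of $\Delta^2$ follows by passing to a subsequence. If (2.3) failed for some $\kappa<\Delta^2/2$, there would be $N_j\to\infty$ and $\delta_j\in[\min(N_j,T_j)^{-1/3},1/j]$ for which the probability in (2.3) exceeds $\exp(-\delta_j^2T_j/j)$. Along a further subsequence $\pi_{N_j}$ converges, and Theorem 2.1 gives a contradiction.

For the last assertion, let $\pi$ have unit masses at $(\frac12\pm s,\frac12\mp s)$, with $a=1$ and $b=2$. Use the construction of Section A.3 with all responses $f_i=u_{g_i}$. Then $P_{11}=P_{22}=\frac12+2s^2$ and $P_{12}=\frac12-2s^2$, so $\Delta^2=8s^2$. At $\tau=\tau'=1$, the integral defining $C$ is concave in $t$ and symmetric about $1/2$. Hence $C\le-\log(1-4s^2)$, and $C/\Delta^2\to1/2$ as $s\to0$. ∎

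### A.5. Proof of Proposition 3.1

*Part (i).* We have $m_1=m_2=a$, and the atom at $(1,1)$ forces $\mathcal T_1=\mathcal T_2=\{1\}$. Taking $t=1/2$ and keeping only the small events gives $C\ge-s^{-3}\log(1-s^3)\ge1$. Also $\Delta^2=\int(u_1-u_2)^2d\pi=8s^2+2s^3$, so $S\ge16s^2$ by Theorem 2.3.

Let $f_z$ equal $u_1$, except that $f_z(\frac12\pm s,\frac12\mp s)=\frac12\mp z$. Direct computation gives
$$
\int f_z\,d\pi=3,\qquad\int f_z(u_1+u_2)\,d\pi=3+s^3,\qquad\int f_z(u_1-u_2)\,d\pi=s^3-4sz,\tag{A.15}
$$
and $D(f_z\|u_1)=2\,\mathrm{kl}(\frac12-z,\frac12+s)$. With $u_2$ in place of $f_z$, the three integrals are $3$, $3+s^3$ and $-4s^2-s^3$. So $f_z\in\mathcal F_2$ for $z=s+s^2/2$, which gives $S\le(16+o(1))s^2$.

*Part (ii).* Put $\kappa_s=D(f_{s^2}\|u_1)=(4+o(1))s^2$. For $K=2$, SCORE-DMP divides the second eigenvector of $\mathbf A$ entrywise by the first and assigns each ratio to the nearer of two centers. Its groups are therefore separated by a point on the line. It suffices to show that each community contains ratios of both signs.

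Let $\mathbf X=(x_{i,h})$ have rows $\mathbf y_i$, and let $\boldsymbol\zeta_\pm\in\mathbb R^L$ have entries $\xi_{h,1}\pm\xi_{h,2}$. Given $\xi$, the mean of $\mathbf X^\top\mathbf X/N$ is $(\boldsymbol\zeta_+\boldsymbol\zeta_+^\top+\boldsymbol\zeta_-\boldsymbol\zeta_-^\top)/4$ plus a diagonal matrix with entries in $[0,1]$. Each entry has conditional variance at most $1/N$, and $L^2/N\to0$ in probability. Hence
$$
\big\|\mathbf X^\top\mathbf X/N-(\boldsymbol\zeta_+\boldsymbol\zeta_+^\top+\boldsymbol\zeta_-\boldsymbol\zeta_-^\top)/4\big\|=O_p(1).
$$
By the law of large numbers, $\boldsymbol\zeta_+^\top\boldsymbol\zeta_-/T\to0$, $\|\boldsymbol\zeta_+\|^2/T\to6+2s^3$ and $\|\boldsymbol\zeta_-\|^2/T\to8s^2+2s^3$. The two leading eigenvalue gaps are thus of order $T$. By the Davis–Kahan theorem, the two leading unit eigenvectors of $\mathbf X^\top\mathbf X$ are, up to sign, within $o_p(1)$ of $\boldsymbol\zeta_\pm/\|\boldsymbol\zeta_\pm\|$.

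Multiplying these by $\mathbf X$ gives the leading eigenvectors of $\mathbf A$, up to scale. Since $\|\mathbf y_i\|\le\sqrt L$, the ratios are a common nonzero multiple of
$$
\frac{\mathbf y_i^\top\boldsymbol\zeta_-/T+o_p(1)}{\mathbf y_i^\top\boldsymbol\zeta_+/T+o_p(1)},
$$
with errors that are uniform in $i$.

Fix $\kappa'\in(\kappa_s,\kappa)$, and let $f$ be either $f_{-s}=u_1$ or $f_{s^2}$. Let $R_f$ be the set of rows $\mathbf y$ for which both $\mathbf y^\top\boldsymbol\zeta_\pm/T$ are within $s^3$ of $\int f(u_1\pm u_2)\,d\pi$. The law of large numbers gives $Q_f(R_f)\to1$ in probability. By (A.14), $Q_{u_1}(R_f)\ge e^{-\kappa'T}/2$ with probability tending to one.

The $N/2$ rows of $V^{(1)}$ are conditionally independent, and $Ne^{-\kappa'T}\to\infty$. So both sets $R_f$ contain such a row with probability tending to one. By (A.15), $\mathbf y^\top\boldsymbol\zeta_-/T$ is at least $4s^2$ on the first set and at most $-2s^3$ on the second, while $\mathbf y^\top\boldsymbol\zeta_+/T\ge3$ on both. Hence $V^{(1)}$ contains ratios of both signs, and by symmetry so does $V^{(2)}$. ∎

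## References

Abbe, E., Bandeira, A.S., Hall, G., 2016. Exact recovery in the stochastic block model. IEEE Trans. Inform. Theory 62 (1), 471–487.

Abbe, E., Sandon, C., 2015. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In: Proc. 56th IEEE FOCS, 670–688.

Arts, L., 2026. A threshold constant for exact community recovery in the degree-corrected Poisson stochastic block model. arXiv:2609.15793.

Bunea, F., Giraud, C., Luo, X., Royer, M., Verzelen, N., 2020. Model assisted variable clustering: Minimax-optimal recovery and algorithms. Ann. Statist. 48 (1), 111–137.

Cover, T.M., Thomas, J.A., 2006. Elements of Information Theory, second ed. Wiley.

Ding, Y., Li, Y., Liu, G., Zheng, X., 2024. Stock co-jump networks. J. Econometrics 239, 105420.

Gao, C., Ma, Z., Zhang, A.Y., Zhou, H.H., 2018. Community detection in degree-corrected block models. Ann. Statist. 46 (5), 2153–2185.

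Gonzalez, T.F., 1985. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci. 38, 293–306.

Jin, J., 2015. Fast community detection by SCORE. Ann. Statist. 43 (1), 57–89.

Lyu, Z., Chen, L., Gu, Y., 2024. Degree-heterogeneous latent class analysis for high-dimensional discrete data. arXiv:2402.18745.

Lyu, Z., Gu, Y., 2025. Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.

Moitra, A., Perry, W., Wein, A.S., 2016. How robust are reconstruction thresholds for community detection? In: Proc. 48th ACM STOC, 828–841.

Mossel, E., Neeman, J., Sly, A., 2016. Consistency thresholds for the planted bisection model. Electron. J. Probab. 21, 1–24.

Qing, H., 2026. Exact community recovery in bipartite networks. arXiv:2609.12445.

Yuan, Y., Qu, A., 2021. Community detection with dependent connectivity. Ann. Statist. 49 (4), 2378–2428.

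Zhou, Z., Amini, A.A., 2020. Optimal bipartite network clustering. J. Mach. Learn. Res. 21 (40), 1–68.
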